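# Truthful Location of Many Capacitated Facilities with Aleatory Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mechanisms without money that locate $m\ge 2$ facilities of common capacity $c$ and fill them with $n=mc$ agents. Of these, $n_r$ report their position, while the other $n_u$ are aleatory and follow a distribution $\mu$ with finite first moment. On the line, every deterministic, anonymous and truthful mechanism has approximation ratio $\Omega(mc)$ for large $c$, already when $n_u=0$. We show that randomization removes the capacity from this bound, for any number of facilities. In every proper unbounded metric space, including $\mathbb R^d$ with any norm, we give a mechanism that knows $\mu$, is truthful in expectation, and has strong approximation ratio $O(m)$ with an absolute constant. For $n_u=0$, this is a guarantee for the classic problem with equal capacities and no spare capacity. On the line, the mechanism needs only $O(n_u/c)$ quantiles of $\mu$, whereas no mechanism with fewer than $\lfloor n_u/c\rfloor$ quantiles has a finite ratio. The mechanism opens one facility at a remote point with small probability, and we make no claim about its running time.

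**Keywords.** Capacitated Facility Location, Mechanism Design without Money, Aleatory Agents, Randomized Mechanisms

## 1 Introduction

When facilities have a limited capacity, the planner has to decide both where they are built and who may use each of them. Some agents may be turned away from their nearest facility, and they then have a reason to misreport. Deterministic mechanisms pay heavily to prevent this. For $m$ facilities of capacity $c$ and $mc$ agents on a line, Auricchio, Wang and Zhang proved that every deterministic, anonymous and truthful mechanism has ratio at least $c\lfloor m/2\rfloor-1$ for the social cost. They also gave mechanisms of that order [AWZ24].

Auricchio and Zhang [AZ24] introduced the Facility Location Problem with Aleatory Agents (FLPAA), in which part of the capacity is used by agents who never report. They asked how well a truthful mechanism can perform, and how much it has to know about the absent population. For one facility, enough quantiles give an optimal mechanism. For two facilities, they obtain a strong approximation ratio (SAR) of $3$ if at most $c$ agents report, and the bound $3(c-1)$ otherwise. They leave higher dimensions to future work.

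The contrast between these two bounds suggests that aleatory agents help the designer, since they can be sent to inconvenient seats without affecting any incentive. We build on this by treating a random set of reporting agents as temporarily absent.

**Our Contribution and Technique Overview.** We consider $m\ge2$ facilities of equal capacity $c$, filled exactly by reporting and aleatory agents in any proportion. Our results are the following.

1. In every proper unbounded metric space, a mechanism that knows $\mu$ can be truthful in expectation and have SAR $O(m)$. The constant does not depend on $c$, on $n_r$, or on the space.
2. On the line, $O(n_u/c)$ quantiles fixed in advance suffice. This is $O(m)$ quantiles, however large the population.
3. On the line, $\lfloor n_u/c\rfloor$ quantiles are necessary for a finite SAR, even without truthfulness.

| | Space | Facilities | Information on $\mu$ | Ratio |
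|---|---|---|---|---|
| [AWZ24], deterministic | line | any $m$ | none ($n_u=0$) | $\Theta(mc)$ |
| [AZ24], deterministic | line | $2$ | $n_u$ quantiles | $3$ if $n_r\le c$, else $\le 3(c-1)$ |
| Theorem 1, randomized | proper, unbounded | any $m$ | $\mu$ | $O(m)$ |
| Theorem 1, randomized | line | any $m$ | $O(n_u/c)$ quantiles | $O(m)$ |
| Theorem 5, all mechanisms | line | any $m$ | $<\lfloor n_u/c\rfloor$ quantiles | $\infty$ |

*Table 1: Bounds for facilities of equal capacity $c$ and $n=mc$ agents.*

We first allow the mechanism to charge the agents, and count the charges as a loss. The facilities are located while a random set of about $c/8$ agents is left out. This set is too small to distort the positions much, but it frees enough seats to keep the Vickrey–Clarke–Groves (VCG) charges low. Its members are then seated in batches of geometrically decreasing size.

We then replace the charges by travel to a remote facility that is opened with small probability. Such a facility takes $c$ agents with it, so this works only if nobody owes more than a $1/c$ share of the total. We enforce this condition by adding surcharges that preserve the incentives and have the same order as the original bound.

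**Related Works.** Approximate mechanism design without money began with [PT13]. The capacitated model is due to [ACL+20] and was developed in [Wal22, AWZ24], with a Bayesian version in [AZZ23]. To our knowledge, this literature contains no worst-case ratio independent of $c$ for three or more facilities, even on the line.

Without capacities, randomization gives constant ratios for two facilities [LSWZ10, MP26] and for three facilities on the line [AMS26, Jia26]. It gives ratio $4m$ when agents can be required to use a facility [FT13]. Those mechanisms do not control the loads.

Several of our ingredients come from earlier work:

- VCG charges are classical [Gro73], and counting charges as a loss is the money-burning viewpoint of [HR08].
- Excluding random agents, and adding terms computed from the reports of the others, are standard ways of balancing a budget [Fal05, Cav06].
- A facility is opened at a random agent in [LSWZ10]. We call this agent the anchor, as in [AMS26].
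- Random positions are used to adjust expected costs in [FT16], and strict incentives are used to absorb small perturbations in [NST12].
- The doubling estimate for greedy seating goes back to [KP93]; see also [CFF+16].

## 2 Setting Statement

Let $(X,d)$ be a metric space, let $m\ge2$ and $c\ge1$, and let $n=mc=n_r+n_u$. The *reporting agents* form the set $D=[n_r]$ and have positions $\vec x\in X^{n_r}$. The $n_u$ aleatory agents have law $\mu$.

For two measures $\alpha,\beta$ of equal mass, $\|\alpha-\beta\|$ denotes their optimal transport cost for the cost $d$. By Kantorovich–Rubinstein duality, it is a norm of the difference $\alpha-\beta$ [Vil09]. For $\vec y,\vec y'\in X^m$ we write $\delta_{\vec y}=\sum_j\delta_{y_j}$ and

$$\Delta(\vec y,\vec y')=\|\delta_{\vec y}-\delta_{\vec y'}\|=\min_{\pi}\sum_j d(y_j,y'_{\pi(j)}),$$

where $\pi$ ranges over the permutations of $[m]$.

**Problem 1 ($m$-FLPAA).** An *outcome* consists of positions $\vec y\in X^m$ and a matching $\gamma:D\to[m]$ with $|\gamma^{-1}(j)|\le c$ for all $j$. The goal is to minimize the ex-ante social cost

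$$\mathcal{ESC}(\vec y,\gamma)=\sum_{i\in D}d(x_i,y_{\gamma(i)})+\Big\|n_u\mu-\sum_j\big(c-|\gamma^{-1}(j)|\big)\delta_{y_j}\Big\|.$$

We denote the minimum by $\mathrm{OPT}$, and the positions of an optimal outcome by $\vec y^{\,opt}$.

For two facilities on the line, this is the objective of [AZ24]. As in that paper, the optimal routing of the aleatory agents to the spare seats is part of the objective, and the mechanism chooses only $(\vec y,\gamma)$. For $n_u=0$ we recover the equal-capacity model of [AWZ24].

**Basic Assumptions.** The space $X$ is unbounded and proper, meaning that closed balls are compact. The measure $\mu$ has finite first moment. Under these assumptions all the minima below are attained.

### 2.1 Proxies and the Rigidity of Good Solutions

Let $N=[n]$. We call the members of $N\setminus D$ *proxies*; they stand in for the aleatory agents. Each $i\in N$ carries a closed set $I_i\subseteq X$, with $I_i=\{x_i\}$ for $i\in D$. Let $b=\lfloor c/16\rfloor$. We use one of two kinds of proxies.

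- **Point proxies.** The sets are points $z_1,\dots,z_{n_u}$ that minimize $\|n_u\mu-\sum_j\delta_{z_j}\|$. On the line we take $z_j=F_\mu^{[-1]}(\frac{2j-1}{2n_u})$, where $F_\mu^{[-1]}$ is the quantile function. We set $\kappa=0$.
- **Interval proxies** (for $X=\mathbb R$ and $c\ge16$). Let $f_h=F_\mu^{[-1]}(hb/n_u)$ for the integers $0<h<n_u/b$, and let $f_0=-\infty$ and $f_{\lceil n_u/b\rceil}=+\infty$. The $j$-th proxy carries the closed interval between $f_{h-1}$ and $f_h$, where $h=\lceil j/b\rceil$. We set $\kappa=b$. A point other than the $f_h$ lies in the intervals of at most $\kappa$ proxies.

A *plan* is a pair $(\vec y,\sigma)$ in which $\sigma:N\to[m]$ sends exactly $c$ agents to each facility. For $S\subseteq N$, let

$$\mathrm{cost}_S(\vec y,\sigma)=\sum_{i\in S}d(I_i,y_{\sigma(i)}),\qquad \Phi(S)=\min_{(\vec y,\sigma)}\mathrm{cost}_S(\vec y,\sigma).$$

A plan is *anchored at* $a\in N$ if $y_{\sigma(a)}\in I_a$, and $\Phi_a(S)$ is the minimum over such plans. Both $\Phi$ and $\Phi_a$ are nondecreasing in $S$.

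The first lemma shows that a small number of agents can be ignored when the positions are chosen.

**Lemma 1.** *If $|N\setminus S|+\kappa<c$, then any two plans satisfy*

$$(c-|N\setminus S|-\kappa)\,\Delta(\vec y,\vec y')\le \mathrm{cost}_S(\vec y,\sigma)+\mathrm{cost}_S(\vec y',\sigma').$$

**Lemma 2.** *The following statements hold.*

1. *Some plan with positions $\vec y^{\,opt}$ has $\mathrm{cost}_N\le2\,\mathrm{OPT}$. In particular, $\Phi(N)\le 2\,\mathrm{OPT}$.*
2. *Every outcome satisfies $\mathcal{ESC}(\vec y,\gamma)\le 2\sum_{i\in D}d(x_i,y_{\gamma(i)})+c\,\Delta(\vec y,\vec y^{\,opt})+\mathrm{OPT}$.*
3. *If $|S|\ge c$ and $a$ is uniform in $S$, then $\mathbb E\,\Phi_a(S)\le2\Phi(S)$.*

### 2.2 Mechanisms with and without Charges

A *mechanism* maps the reports and its information on $\mu$ to a random outcome. The cost of a reporting agent is the distance from its true position to its assigned facility. The mechanism is *truthful in expectation* if no misreport lowers an agent's expected cost, whatever the other reports are. Its SAR is the least $\rho$ such that $\mathbb E[\mathcal{ESC}]\le\rho\,\mathrm{OPT}$ for all $\vec x$ and $\mu$.

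Charges are only an intermediate device in our construction.

**Definition 1.** A *priced mechanism* also specifies expected charges $P_i(\vec x)\ge0$ for all $i\in N$, proxies included.

- It is *$\varepsilon$-strict* if a reporting agent at $x_i$ who reports $x_i'$ raises its expected distance plus charge by at least $\varepsilon\, d(x_i,x_i')$.
- It is *balanced* if, on every input, either all charges vanish or $0<P_i<\frac1c\sum_{j\in N}P_j$ for every $i\in N$.

## 3 A Ratio that does not Depend on the Capacity

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every proper unbounded metric space, all $m\ge2$ and $c\ge1$, and every split $mc=n_r+n_u$, there is a mechanism without charges that knows $\mu$, is truthful in expectation, and has*

$$\mathrm{SAR}\le Cm.$$

*On the line, the mechanism needs only $Cn_u/c$ or fewer quantiles of $\mu$, at levels that depend only on $n_u$ and $c$.*

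Sections 3.1–3.3 describe the construction when $c$ exceeds an absolute constant. A simpler variant covers the remaining capacities. Complete proofs are in the appendix.

### 3.1 Keeping the Charges Small

**Example 1.** Let $n_u=0$ and $c\ge2$, with $(m-1)c+1$ agents at $0$ and $c-1$ agents at $1$. Then $\mathrm{OPT}=1$. VCG charges $1$ to each of the $(m-1)c$ agents served at $0$, so the total charge grows with $c$. All these charges disappear if a single agent at $0$ is left out.

**Mechanism 1 (Cascade Mechanism).** Let $L\ge1$ be an integer with $c\ge16L$, and let $K=4m$. Draw a uniformly random order of $N$ and, independently, a uniform $s\in\{b+1,\dots,2b\}$. Let $a$ be the first agent, let $R$ be the last $L$ agents, and let $M=N\setminus R$. Let $A$ be $M$ without its last $s$ agents. We write $d_i$ for the distance from $x_i$ to the seat given to $i\in D$.

1. Choose a plan anchored at $a$ that minimizes $\mathrm{cost}_A$. Open its facilities and seat the agents of $A\cap D$ as it prescribes. Each $i\in (A\cap D)\setminus\{a\}$ is charged
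$$p_i=\Phi_a(A)-\Phi_a(A\setminus\{i\})-d_i.$$
2. Let $T\ge1$ be the least integer with $K^T\ge s$. Set $r_t=K^{T+1-t}$ for $t\le T$ and $r_{T+1}=0$. Let $U_t$ be the last $\min\{r_t,s\}$ agents of $M$, and let $B_t=(U_t\setminus U_{t+1})\cap D$. For $t=1,\dots,T$, seat the batch $B_t$ in the free seats at minimum total distance. Each $i\in B_t$ is charged
$$p_i=\Psi_t(B_t)-\Psi_t(B_t\setminus\{i\})-d_i,$$
where $\Psi_t(B)$ is the minimum total distance of seating $B$ at that time.
3. One at a time, give each agent of $R\cap D$ the free seat nearest to its report.

All other charges are zero, and proxies are never seated. Ties are broken by fixed rules that use neither the order within the set being seated nor the reports of later agents.

**Theorem 2.** *The Cascade Mechanism is $\frac1n$-strict. There is an absolute constant $C_0\ge1$, independent of $L$, such that*

$$\mathbb E\Big[\sum_{i\in M\cap D}(d_i+p_i)\,\Big|\,R\Big]\le C_0m\,\Phi(M)\qquad\text{and}\qquad \mathbb E[p_i\mid R]\le \frac{C_0m}{c}\,\Phi(M)\quad\text{for every } i\in N.$$

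*Sketch of the Proof.* In the first stage, distance plus charge is a marginal value of $\Phi_a$, and these values telescope over the random choice of $s$. In the second stage, a charge is controlled by the distance to a free seat. The agents still waiting provide many disjoint chains of displaced agents that lead to free seats, so one of the chains is short. The effect of old batches on these chains is outweighed by the decrease in batch size. ∎

### 3.2 Spreading the Charges

Balance cannot be obtained by charging everybody a large flat fee. In Example 1, any agent at $0$ can make the optimum vanish by reporting $1$. A fee that ignores this agent's report, and is bounded by a multiple of the optimum, must therefore be zero. We combine fees of geometrically decreasing weight, the last of which is small enough to be offset by a fee that depends on the agent's own report.

From now on, $L$ is the least integer with $2^{L-1}>4C_0$. Let $R_l$ be a uniformly random subset of $N$ of size $l$, and let $\lambda_l=\frac{C_0m}{c}\,m^{l-L}$. For $i\in N$, define

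$$P_i=\mathbb E[p_i]+\sum_{l=0}^{L-1}\lambda_l\,\mathbb E\,\Phi\big(N\setminus(R_l\cup\{i\})\big)+\frac{\Phi(N)}{2n}.\tag{1}$$

**Theorem 3.** *If $c\ge16L$, the Cascade Mechanism with the charges (1) is $\frac1{2n}$-strict and balanced. Moreover, $\sum_iP_i\le4C_0m\,\Phi(N)$.*

*Sketch of the Proof.* The fee of index $l$ is collected from $mc$ agents. This pays for $c$ copies of the largest fee of index $l+1$, whose weight is $m$ times larger. The VCG charge plays the role of index $L$, and the last term of (1) covers index $0$. ∎

### 3.3 Removing the Charges

**Theorem 4.** *Consider a $\frac1{2n}$-strict and balanced priced mechanism with random outcome $(\vec y,\gamma)$. There is a mechanism without charges that is truthful in expectation, runs the given mechanism with probability at least $1-\frac1{4n}$, and has expected ex-ante social cost at most*

$$2\,\mathbb E\sum_{i\in D}d(x_i,y_{\gamma(i)})+c\,\mathbb E\,\Delta(\vec y,\vec y^{\,opt})+4\sum_{i\in N}P_i+9\,\mathrm{OPT}.$$

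*The transformation uses no information on $\mu$ other than the proxies.*

*Sketch of the Proof.* With small probability, we send one facility and $c$ random agents far away. Balance allows us to choose these agents so that each reporting agent $i$ travels an extra expected distance of exactly $P_i$. For an agent who misreports, the extra distance is slightly different, and strictness absorbs the difference. ∎

### 3.4 How Many Quantiles are Needed

When $n_u\ge c$, the number of quantiles in Theorem 1 is optimal up to a constant factor.

**Theorem 5.** *On the line, every mechanism that queries fewer than $\lfloor n_u/c\rfloor$ quantiles has infinite SAR. This holds even if the mechanism is not truthful, its queries are adaptive and random, and $\mu$ is absolutely continuous.*

*Sketch of the Proof.* The aleatory agents can form $\lfloor n_u/c\rfloor$ tight clusters of mass $c$. Each cluster needs its own facility, and a query locates at most one cluster. ∎

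## 4 Conclusion and Future Works

For equal capacities that are filled exactly, in proper unbounded spaces, truthfulness in expectation costs at most a factor $O(m)$, however large the facilities are. On the line, the information needed on the absent population is proportional to the number of facilities that it fills.

We have not optimized the constant, which is large, and we have no lower bound that grows with $m$. The main remaining question is whether a ratio independent of $m$ is possible. Our mechanism also relies on risk neutrality and on remote points. It would be useful to know whether the same guarantee holds for universally truthful mechanisms, in bounded spaces, or with unequal capacities.

## Appendix: Missing Proofs

**Proof of Lemma 1.** Consider point proxies first. For each $i\in N$, join facility $\sigma(i)$ of the first plan to facility $\sigma'(i)$ of the second. This gives a $c$-regular bipartite multigraph, which splits into $c$ perfect matchings by König's theorem. At least $c-|N\setminus S|$ of them use only agents of $S$, and each has length at least $\Delta(\vec y,\vec y')$. The edge of agent $i$ is no longer than the sum of its distances in the two plans, and the claim follows.

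For interval proxies, let $k(\theta)$ and $k'(\theta)$ count the facilities of the two plans to the left of $\theta$, so that $\Delta(\vec y,\vec y')=\int|k-k'|\,d\theta$. For all but finitely many $\theta$, at least $c|k-k'|$ agents have their two facilities on opposite sides of $\theta$. At most $|N\setminus S|+\kappa$ of them lie outside $S$ or have $\theta\in I_i$. Thus, for at least $(c-|N\setminus S|-\kappa)|k-k'|$ agents of $S$, the point $\theta$ separates $I_i$ from one of the two facilities. The points separating $I_i$ from a facility at $y$ have measure $d(I_i,y)$, so integration gives the claim. ∎

**Proof of Lemma 2.** (1) Let $\nu$ be the sum of the unit masses at the $n_u$ spare seats of the optimal outcome. Point proxies satisfy

$$\Big\|\sum_j\delta_{z_j}-\nu\Big\|\le\Big\|\sum_j\delta_{z_j}-n_u\mu\Big\|+\|n_u\mu-\nu\|\le2\|n_u\mu-\nu\|,$$

and the left side is attained by a bijection between proxies and spare seats. For interval proxies, let $v_1\le\dots\le v_{n_u}$ be the spare seats. Then

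$$\|n_u\mu-\nu\|=\sum_j n_u\int_{(j-1)/n_u}^{j/n_u}|F_\mu^{[-1]}(q)-v_j|\,dq\ge\sum_j d(I_{n_r+j},v_j).$$

In both cases, we extend the optimal matching by this assignment of the proxies.

(2) Let $\zeta=\sum_{i\in D}\delta_{x_i}+n_u\mu$. Every outcome satisfies $\|\zeta-c\delta_{\vec y}\|\le\mathcal{ESC}(\vec y,\gamma)$, so $\|\zeta-c\delta_{\vec y^{\,opt}}\|\le \mathrm{OPT}$. The signed measure in Problem 1 equals

$$(\zeta-c\delta_{\vec y^{\,opt}})+c(\delta_{\vec y^{\,opt}}-\delta_{\vec y})+\sum_{i\in D}(\delta_{y_{\gamma(i)}}-\delta_{x_i}),$$

and the triangle inequality applies.

(3) In an optimal plan for $S$, move the facility of $a$ to the nearest point of $I_a$. The cost rises by at most $c\,d(I_a,y_{\sigma(a)})$, whose mean is $c\,\Phi(S)/|S|\le\Phi(S)$. ∎

The next lemma is used in the proofs of Theorems 1 and 2.

**Lemma 3.** *Let $(\vec y,\sigma)$ be a plan. Suppose that some agents are seated within the capacities, agent $i$ at facility $\gamma(i)$. For each seated $i$, draw an arc from $\gamma(i)$ to $\sigma(i)$ of length $d(y_{\gamma(i)},y_{\sigma(i)})$. Then there are arc-disjoint simple paths, one for each unseated $i\in N$, that lead from $\sigma(i)$ to a facility with a free seat. Paths may be empty.*

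*Proof.* Add a source with an arc to $\sigma(i)$ for each unseated $i$, and a sink with an arc from $j$ for each free seat at $j$. Every facility now has in-degree and out-degree $c$. Decompose the resulting integral flow into simple paths and cycles. ∎

**Proof of Theorem 2.** Fix the order and $s$. In each of the first two stages, a reporting agent other than $a$ faces a VCG mechanism whose range does not depend on its report. An agent of $R$ receives its best seat from a set that does not depend on its report. Hence no misreport helps. With probability $1/n$ the agent is the anchor, and then reporting $x_i'$ raises its cost from $0$ to $d(x_i,x_i')$. This proves strictness.

For the two bounds, condition on $R$ and $a$, and let $V=\Phi_a(M)$. By Lemma 2(3), it suffices to prove them with $V$ in place of $\Phi(M)$. All implied constants below are absolute. We use $c/32\le b\le c/16$, $L\le b$, and $|N\setminus A|\le3b$.

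**Step 1: the first stage.** For $j\in A\setminus\{a\}$, let $u_j=\Phi_a(A)-\Phi_a(A\setminus\{j\})\ge0$. For reporting agents we have $u_j=d_j+p_j$, and the anchor contributes nothing.

Let $A_k$ be the first $k$ agents. Given $|A|=k$, symmetry yields

$$\mathbb E\sum_j u_j=(k-1)\,\mathbb E[\Phi_a(A_k)-\Phi_a(A_{k-1})].$$

The size $k$ is uniform on $b$ consecutive values, and the increments telescope to at most $V$. Therefore

$$\mathbb E\sum_{j\in A\setminus\{a\}}u_j\le \frac nb V\le32mV.\tag{2}$$

Now let $i\in A\setminus\{a\}$ be a reporting agent seated at a facility with position $y$, and let $\rho=8V/c$. The chosen plan sends at least $c-3b-2$ agents of $A\setminus\{a,i\}$ to this facility. At most $c/8$ of them have $d(I_j,y)>\rho$. At most $2\kappa$ have a set that meets the closed ball of radius $\rho$ around $y$ without being contained in it. So at least $c/4$ of them have $I_j$ inside the ball.

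For such an agent $j$, exchange the facilities of $i$ and $j$ in an optimal anchored plan for $A\setminus\{i\}$. This shows that $\Phi_a(A\setminus\{j\})\le\Phi_a(A\setminus\{i\})+d_i+\rho$, that is, $p_i\le u_j+\rho$. Averaging over these agents gives

$$p_i\le\frac4c\sum_{j\in A\setminus\{a\}}u_j+\frac{8V}c.$$

By (2), the expected first-stage charge of any fixed agent is $O(mV/c)$.

**Step 2: a reference plan.** From now on, condition on $s$ as well. Fix a plan $(\vec y^*,\sigma^*)$ attaining $\Phi_a(M)$, and call the sets $G_j=(\sigma^*)^{-1}(j)$ *groups*. They do not depend on the remaining randomness.

Let $\vec y$ be the opened positions. Lemma 1 with $S=A$ gives $\frac{3c}4\Delta(\vec y,\vec y^*)\le2V$. Relabel $\vec y$ so that $\Delta(\vec y,\vec y^*)=\sum_jd(y_j,y_j^*)$. For $i\in M\cap D$, put

$$d_i^*=d(x_i,y_{\sigma^*(i)}),\qquad w_i=\begin{cases}d_i^*+d_i& i\in A,\\ 2d_i^*& i\notin A.\end{cases}$$

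Then $\sum_id_i^*\le V+c\,\Delta(\vec y,\vec y^*)\le4V$ and $\sum_iw_i\le9V$.

Sort the weights as $w_{(1)}\ge w_{(2)}\ge\cdots$, padding with zeros, and let

$$V_t=\sum_{r_t/(2K^2)<k\le mr_t}w_{(k)}.$$

These numbers are determined by the set $A$. The $r_t$ are distinct powers of $K$ and $2K^2m<K^3$, so each $k$ occurs for at most three values of $t$. Hence

$$\sum_tV_t\le27V.\tag{3}$$

For $i\in B_t$, write $u_i=d_i+p_i$. Define

$$\Pi_t=\max_{i\in B_t}\Big(u_i-\min_jd(x_i,y_j)\Big),\qquad H_t=K\sum_{\tau\le t-2}\Pi_\tau,$$

with $\Pi_t=0$ if $B_t$ is empty. Since $p_i\ge0$, every $i\in B_t$ satisfies $p_i\le\Pi_t$ and $d_i\le d_i^*+\Pi_t$.

**Step 3: the distance to a free seat.** Fix $t$ and $B\subseteq B_t$. Run the mechanism through batch $t-1$, and then seat $B$ at minimum total distance in place of $B_t$. Apply Lemma 3 to the plan $(\vec y,\sigma^*)$. For one of the resulting paths $\Gamma$, let $w(\Gamma)$ be the total weight of the agents whose arcs it uses. We claim that

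$$\mathrm{length}(\Gamma)\le4w(\Gamma)+H_t.\tag{4}$$

Let $\Lambda_\tau$ be the total length of the arcs of $\Gamma$ that belong to agents seated before batch $\tau$. Let $\Gamma_\tau$ be the set of agents of batch $\tau$ whose arcs lie on $\Gamma$.

Move each $i\in\Gamma_\tau$ along its own arc, and then along the following arcs for as long as they belong to agents seated before batch $\tau$. These agents reach distinct facilities. Each of these facilities is either vacated by another member of $\Gamma_\tau$ or still had a free seat after batch $\tau$. The new seating was therefore feasible for batch $\tau$, and optimality gives

$$\sum_{i\in\Gamma_\tau}d_i\le\sum_{i\in\Gamma_\tau}d_i^*+\Lambda_\tau.$$

The arc of $i$ has length at most $d_i+d_i^*$, so

$$\Lambda_{\tau+1}\le2\Lambda_\tau+\sum_{i\in\Gamma_\tau}w_i.$$

We use this for $\tau=t$ and, if $t\ge2$, for $\tau=t-1$. The older arcs are bounded directly. An arc of an agent in $A$ has length at most $w_i$, and an arc of an agent in $B_\tau$ has length at most $w_i+\Pi_\tau$. Since $\Gamma$ has fewer than $m$ arcs and $K=4m$, (4) follows.

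Keep only the paths associated with the unseated members of $U_t$. Let $e_j$ be the number of them that start at $j$. Let $\omega_j$ be their least weight, with $\omega_j=0$ if $e_j=0$. If $B=B_t\setminus\{i\}$ for some $i\in B_t$, then $u_i=\Psi_t(B_t)-\Psi_t(B)$ is at most the distance from $x_i$ to any seat left free. In that case,

$$u_i\le d(x_i,y_j)+4\omega_j+H_t\qquad\text{whenever } e_j\ge1.\tag{5}$$

Call $t$ *good* if every group has at least $r_t/K^2$ members in $U_{t+1}$. Let $\chi_t$ be the indicator that $t$ is not good. For every $B\subseteq B_t$ we have

$$\sum_je_j\omega_j\le2V_t+9V\chi_t.\tag{6}$$

Indeed, the bound $9V$ always holds because the paths are arc-disjoint. If $t$ is good, discard the paths that use one of the $\lfloor r_t/(2K^2)\rfloor$ heaviest agents. At least half of the paths from each $j$ survive. The survivors have at most $(m-1)r_t$ arcs in total, so their total weight is at most $V_t$. This proves (6).

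**Step 4: most batches are good.** Let $t<T$ and $r=r_{t+1}\ge8$. Condition on the place in the order of any one agent $i\in M\setminus\{a\}$. Then $U_{t+1}\setminus\{i\}$ is a uniform sample of at least $r-1$ agents from $M\setminus\{a,i\}$. Each group has at least $c-L-2\ge13c/16$ members in that set. So the number $Z$ of its sampled members has mean at least $r/(2m)$.

The Chernoff bound $\mathbb P(Z<\mathbb EZ/2)\le e^{-\mathbb EZ/8}$ holds for sampling without replacement [Hoe63]. Since $r_t/K^2=r/(4m)$, the conditional probability that $\chi_t=1$ is at most

$$\beta_t=\min\{1,\;me^{-r_{t+1}/(4K)}\}.$$

The bound also holds without the conditioning, and it holds for $t=T$ because $\beta_T=1$.

If $r_{t+1}=K^h$ with $h\ge2$, then $r_t\beta_t\le v^4e^{-v/4}$ for the integer $v=K^{h-1}$. These terms have a bounded sum. At most two values of $t$ remain, and they have $r_t\le K^2$. Therefore

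$$\sum_t\beta_t=O(1),\qquad\sum_tr_t\beta_t=O(K^2).\tag{7}$$

**Step 5: the largest charges.** If $t$ is good, apply (5) to the facility $j$ nearest to $x_i$. By (6), $\omega_j\le2K^2V_t/r_t$. Otherwise, apply (5) to $j=\sigma^*(i)$, which is allowed because $i$ is unseated, and use $d_i^*\le4V$ and $\omega_j\le9V$. With $J_t=8K^2V_t+40Vr_t\chi_t$, both cases give

$$r_t\Pi_t\le J_t+r_tH_t=J_t+\sum_{\tau\le t-2}K^{1+\tau-t}\,r_\tau\Pi_\tau.$$

Since $K\ge8$, we have $\sum_{k\ge2}K^{1-k}2^k\le1$. Induction on $t$ then yields

$$r_t\Pi_t\le\sum_{\tau\le t}2^{\tau-t}J_\tau.\tag{8}$$

By (3) and (7), $\mathbb E\sum_tr_t\Pi_t=O(K^2V)$. Consequently,

$$\mathbb E\sum_tr_tH_t\le\frac2K\,\mathbb E\sum_\tau r_\tau\Pi_\tau=O(KV).\tag{9}$$

**Step 6: the charge of one agent.** Fix a reporting agent $i\in M\setminus\{a\}$, and let $Z_t=\mathbb 1[i\in B_t]/r_t$. By (8), its expected second-stage charge is at most

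$$\sum_t\sum_{\tau\le t}2^{\tau-t}\,\mathbb E[Z_tJ_\tau].$$

We have $\mathbb E[Z_t\mid A]\le\mathbb 1[i\notin A]/s$ and $\mathbb P(i\notin A)=s/(|M|-1)$. The $V_\tau$ are determined by $A$, so (3) gives

$$\sum_t\sum_{\tau\le t}2^{\tau-t}\,\mathbb E[Z_tV_\tau]\le\frac{54V}{|M|-1}.$$

Step 4 gives $\mathbb E[Z_t\chi_\tau]\le\beta_\tau/(|M|-1)$. By (7) and $|M|-1\ge n/2$, the expected charge is $O(K^2V/n)=O(mV/c)$. Together with Step 1, this proves the second bound of the theorem.

**Step 7: the total.** Let $i$ be the last agent of $U_t\setminus U_{t+1}$ in the order. Condition on the ordered list of the agents before $i$. This determines $B=B_t\setminus\{i\}$, and with it $H_t$ and the numbers $e_j,\omega_j$ of Step 3.

The agent $i$ is uniform among $r_{t+1}+1$ unseated members of $U_t$, at most $e_j$ of which lie in $G_j$. So the conditional mean of $\omega_{\sigma^*(i)}$ is at most $\sum_je_j\omega_j/(r_{t+1}+1)$. If $i$ is a reporting agent, (5) gives $u_i-d_i^*\le4\omega_{\sigma^*(i)}+H_t$.

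The places of $U_t\setminus U_{t+1}$ are symmetric, and there are at most $r_t\le K(r_{t+1}+1)$ of them. By (6),

$$\mathbb E\sum_{i\in B_t}(u_i-d_i^*)\le4K\,\mathbb E[2V_t+9V\chi_t]+\mathbb E[r_tH_t].$$

Summing over $t$ and using (3), (7) and (9) gives $O(KV)=O(mV)$. Adding $\sum_id_i^*\le4V$ and (2) proves the first bound of the theorem. ∎

**Proof of Theorem 3.** The middle term of (1) does not depend on the report of $i$, and $\Phi(N)$ is $1$-Lipschitz in that report. Strictness therefore drops from $\frac1n$ to no less than $\frac1{2n}$.

Let $\phi_l=\mathbb E\,\Phi(N\setminus R_l)$, so that $\Phi(N)=\phi_0\ge\phi_1\ge\cdots$. Theorem 2 gives $\mathbb E[p_i]\le\lambda_L\phi_L$. By monotonicity of $\Phi$,

$$\frac{\phi_0}{2n}\le P_i\le\sum_{l=0}^L\lambda_l\phi_l+\frac{\phi_0}{2n}.$$

In particular, all charges vanish if $\phi_0=0$.

For uniform $i\in N$, the set $R_l\cup\{i\}$ is a mixture of uniform sets of sizes $l$ and $l+1$. Hence $\sum_i\mathbb E\,\Phi(N\setminus(R_l\cup\{i\}))\ge n\phi_{l+1}$. Since $m\lambda_l=\lambda_{l+1}$,

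$$\frac1c\sum_iP_i\ge\sum_{l=1}^L\lambda_l\phi_l+\frac{m\phi_0}{2n}.$$

If $\phi_0>0$, this strictly exceeds every $P_i$, because

$$\lambda_0=\frac{C_0m^{1-L}}c<\frac1{4c}\le\frac{m-1}{2n}.$$

Finally, the three terms of (1), summed over $i$, are at most $C_0m\phi_0$, $2C_0m\phi_0$ and $\phi_0/2$, respectively. ∎

**Proof of Theorem 4.** On inputs where all charges vanish, we run the given mechanism. Consider any other input. Fix $o\in X$ and a point $z$ far from $o$.

For $i\in D$, let $\alpha_i$ be the expected distance from $x_i$ to its facility in the given mechanism. Let $o_i=d(x_i,o)$ and $g_i=d(x_i,z)-o_i$. For proxies, let $\alpha_i=o_i=0$ and $g_i=d(o,z)$. Define

$$\eta=\frac{\sum_iP_i/g_i}{c-\sum_i(\alpha_i-o_i)/g_i},\qquad \pi_i=\frac{P_i+\eta(\alpha_i-o_i)}{\eta g_i}.$$

Then $\sum_i\pi_i=c$. As $d(o,z)\to\infty$, we have $g_i/d(o,z)\to1$, and therefore

$$\eta c\,d(o,z)\to\sum_jP_j,\qquad \pi_i\to\frac{cP_i}{\sum_jP_j}.$$

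By balance, the last limit lies in $(0,1)$.

Let $\vec y^{\,z}=(z,o,\dots,o)$, and let $\vec y^{\,0}$ be the positions of a plan attaining $\Phi(N)$. As $X$ is unbounded, we can choose $z$ so that

$$0<\eta\le\frac1{4n},\qquad \pi\in[0,1]^n,\qquad \eta c\,\Delta(\vec y^{\,z},\vec y^{\,0})\le2\sum_iP_i.$$

The polytope $\{\pi\in[0,1]^n:\sum_i\pi_i=c\}$ has integral vertices. Hence some random subset of $N$ of size $c$ contains each $i$ with probability $\pi_i$.

With probability $1-\eta$, run the given mechanism and collect no charges. With probability $\eta$, open $\vec y^{\,z}$, send the reporting agents of the random subset to $z$, and seat the other reporting agents at $o$. Every realization respects the capacities.

A truthful agent has expected cost

$$(1-\eta)\alpha_i+\eta(o_i+\pi_ig_i)=\alpha_i+P_i,$$

exactly as in the priced mechanism. Now suppose that the agent who reports $x_i$ is really at $x$. The difference between its expected distances in the new and in the given mechanism is a $2\eta$-Lipschitz function of $x$, and it equals $P_i$ at $x=x_i$. So its new cost is at least its distance plus charge in the priced mechanism, minus $d(x,x_i)/(2n)$. By strictness, this is at least its cost when it reports $x$. The new mechanism is thus truthful in expectation.

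Lemma 1 with $S=N$ and Lemma 2(1) give $c\,\Delta(\vec y^{\,0},\vec y^{\,opt})\le8\,\mathrm{OPT}$. Hence $\eta c\,\Delta(\vec y^{\,z},\vec y^{\,opt})\le2\sum_iP_i+8\,\mathrm{OPT}$. The reporting agents travel $\sum_{i\in D}(\alpha_i+P_i)$ in expectation, and Lemma 2(2) gives the stated bound. ∎

**Proof of Theorem 1.** Recall that $L$ is an absolute constant. We first build a $\frac1{2n}$-strict and balanced priced mechanism.

**Case $c\ge16L$.** Use interval proxies on the line and point proxies in other spaces. Take the Cascade Mechanism with the charges (1), to which Theorems 2 and 3 apply. On the line, it queries at most $n_u/b\le32n_u/c$ quantiles.

**Case $c<16L$.** Use point proxies, which on the line require $n_u\le16Ln_u/c$ quantiles. Draw a random order, let $a$ be its first agent, let $R$ be its last $c-1$ agents, and let $A=N\setminus R$. Run stages 1 and 3 of Mechanism 1. Charge every member of $R$ the largest first-stage charge, or zero if there is none. This amount does not depend on the reports of $R$.

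In every realization, the charges now sum to at least $c$ times their maximum. Adding $\Phi(N)/(2n)$ to each of the $n>c$ expected charges makes the mechanism balanced. It is $\frac1{2n}$-strict by the same argument as before. Each realized charge is at most $\Phi_a(N)$ before this addition, and so is the total distance of $A\cap D$. We also have $n<16Lm$ and $\mathbb E\,\Phi_a(N)\le2\Phi(N)$.

In both cases, by Lemma 2(1), the total charge $\sum_iP_i$ and the expected total distance of $D\setminus R$ are $O(m)\,\mathrm{OPT}$.

Next we bound the displacement of the facilities. Lemma 1 with $S=A$ and Lemma 2(1) give

$$(c-|N\setminus A|-\kappa)\,\Delta(\vec y,\vec y^{\,opt})\le\Phi_a(N)+2\,\mathrm{OPT}.$$

The coefficient on the left is at least $3c/4$ in the first case, and it equals $1>c/(16L)$ in the second. By Lemma 2(3), $c\,\mathbb E\,\Delta(\vec y,\vec y^{\,opt})=O(\mathrm{OPT})$.

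It remains to account for the agents of $R$. By Lemma 2(1), some plan $(\vec y,\sigma')$ with the opened positions has $\mathrm{cost}_N\le V'$, where $V'=2\,\mathrm{OPT}+c\,\Delta(\vec y,\vec y^{\,opt})$. Let $W$ be the total distance of the agents seated so far. By Lemma 3, the next agent $i$ has a free seat within distance

$$d(x_i,y_{\sigma'(i)})+\sum_{j\text{ seated}}\big(d_j+d(x_j,y_{\sigma'(j)})\big)\le W+V'.$$

So $W+V'$ at most doubles with each agent of $R$. Since $|R|\le16L$, we obtain $\mathbb E\sum_{i\in D}d_i=O(m)\,\mathrm{OPT}$.

Every term in the bound of Theorem 4 is now $O(m)\,\mathrm{OPT}$, which proves the theorem. ∎

**Proof of Theorem 5.** Let $g=\lfloor n_u/c\rfloor$ and $0<\varepsilon<1$, and place all reporting agents at $0$. Draw $\xi$ uniformly from $\{0,1\}^g$. Let $n_u\mu$ spread mass $n_u-gc$ uniformly on $[0,\varepsilon]$, and mass $c$ uniformly on $[2h+\xi_h,\,2h+\xi_h+\varepsilon]$ for each $h\in[g]$.

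Let $\vec y^{\,\xi}$ consist of the points $2h+\xi_h$ and $m-g$ copies of $0$. Then $\mathrm{OPT}\le n\varepsilon$. By the first inequality in the proof of Lemma 2(2), every outcome satisfies

$$\mathcal{ESC}(\vec y,\gamma)\ge c\,\Delta(\vec y,\vec y^{\,\xi})-n\varepsilon.$$

The answer to a query depends on at most one bit of $\xi$, and the level of the query determines which one. After fewer than $g$ queries, some bit is still uniform and independent of the output and of the other bits. Flipping it moves $\vec y^{\,\xi}$ by exactly $1$ in the distance $\Delta$. By the triangle inequality, $\mathbb E\,\Delta(\vec y,\vec y^{\,\xi})\ge1/2$.

For some $\xi$, the expected cost is therefore at least $c/2-n\varepsilon$, while $\mathrm{OPT}\le n\varepsilon$. Letting $\varepsilon\to0$ proves the claim. ∎
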